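\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,framed,enumitem}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\xx}{\bm{x}}
\newcommand{\yy}{\bm{y}}
\newcommand{\zz}{\bm{z}}
\newcommand{\av}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\ww}{\bm{w}}
\newcommand{\XX}{\bm{X}}
\newcommand{\YY}{\bm{Y}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Lh}{\hat L}

\title{THE COST OF BLACK-BOX VaR AND CVaR ESTIMATION IN HIGH DIMENSIONS:\\ A PHASE DIAGRAM IN THE TAIL INDEX}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{ABSTRACT}
We ask how many evaluations of a black-box loss are needed to estimate its Value at Risk and Conditional Value at Risk at tail level $\beta$ when the dimension $d$ is allowed to grow. The loss is a maximum of $K$ unknown affine functions, and the inputs are independent with tails of type $\exp(-x^\alpha)$. Write $\lambda=\log(1/\beta)$. We give an algorithm that uses $\exp(\lambda^\kappa\,\mathrm{polylog}(Kd\lambda))$ evaluations, and we prove that for $\kappa>0$ every algorithm needs $\exp(c\lambda^\kappa)$ once $K$ and $d$ are of order $\lambda$. For Weibull inputs, $\kappa=(1-1/\alpha)^+$. For symmetric inputs the exponent is not monotone: it equals $(\alpha-1)(2-\alpha)/\alpha$ for $1\le\alpha\le2$ and $1-2/\alpha$ for $\alpha\ge2$. When $\kappa=0$ the cost is polynomial. In both families this happens exactly when the input law is infinitely divisible.

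\section{INTRODUCTION}
Value at Risk (VaR) and Conditional Value at Risk (CVaR) at a small level $\beta$ depend on outcomes that plain simulation sees once in $1/\beta$ draws. Importance sampling (IS) removes this cost when a good change of measure is available (Glynn 1996). For a known union of halfspaces and light-tailed inputs, the recipe is classical: mix one sampler per halfspace (Karp and Luby 1983; Sadowsky and Bucklew 1990; Owen et al.\ 2019). Bai et al.\ (2022) extend it to known piecewise linear predictors with Gaussian inputs. If the loss is a black box, the components of the mixture must first be found, and missing one causes underestimation that sample diagnostics do not reveal (Arief et al.\ 2021).

Deo and Murthy (2021, 2025) avoid the search. They stretch each sample by a map that needs almost no information about the model. For asymptotically homogeneous losses and marginals with hazard functions of any index $\alpha>0$, they obtain sample complexity $\beta^{-o(1)}$. This is a limit as $\beta\to0$ for a fixed loss in a fixed dimension, as are the later extrapolation results of Gupta and Deo (2026). Other guarantees rely on the local geometry of a most likely point (Wang et al.\ 2026), have rates that degrade with $d$ (Bernard et al.\ 2021), or concern one Gaussian halfspace (Diakonikolas et al.\ 2024). In applications $\lambda=\log(1/\beta)$ is rarely above $20$, so $d$ is often at least as large as $\lambda$. Two questions then arise. Does black-box efficiency survive when $d$ grows? And is the tail index $\alpha$ really as immaterial as the fixed-dimensional theory suggests?

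This paper answers both for convex piecewise linear losses. Efficiency does survive: $\beta^{-o(1)}$ evaluations suffice even when $d$ and the number of pieces grow faster than every power of $\lambda$. The tail index, however, decides the cost. The logarithm of the optimal number of evaluations is $\lambda^{\kappa+o(1)}$, where
\begin{equation}\label{eq:kappa}
\kappa=\begin{cases}
(1-1/\alpha)^+&\text{for Weibull inputs on }\R_+,\ \alpha>0,\\
(\alpha-1)(2-\alpha)/\alpha&\text{for density}\propto e^{-|x|^\alpha}\text{ on }\R,\ 1\le\alpha\le2,\\
1-2/\alpha&\text{for density}\propto e^{-|x|^\alpha}\text{ on }\R,\ \alpha\ge2.
\end{cases}
\end{equation}
Laplace and Gaussian inputs thus admit a polynomial algorithm, while no law strictly between them does. To our knowledge, neither dimension-uniform black-box guarantees for Weibull inputs nor lower bounds that depend on the tail index were previously available.

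The proofs adapt several known ideas. Replacing a point by a sparse random vector with the same mean is Maurey's empirical method (Pisier 1981). For $\alpha=1$ we use the cycle lemma (Dvoretzky and Motzkin 1947) and an embedding in a Gamma process, which Ben Rached et al.\ (2020) used for splitting. For $\alpha<1$ we use the single big jump principle (Nagaev 1969). Hiding a random piece behind known ones is standard in oracle lower bounds (Nemirovsky and Yudin 1983).

\medskip\noindent\textbf{Notation:} Vectors are bold. The constants $c,C>0$, and those implied by $\lesssim$ and $\asymp$, depend only on $\alpha$ and the input family. The numbered constants $C_1,\dots,C_5$ are taken sufficiently large, in that order. $\Poi(t)$ is a Poisson variable with mean $t$. For $\alpha>1$ we put $p=\alpha/(\alpha-1)$.

\section{PROBLEM DESCRIPTION}
\begin{assumption}\label{as:X}\em
The coordinates of $\XX\in\mathcal X$ are i.i.d.\ and follow one of two models.
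\begin{itemize}[nosep]
\item[(W)] $P(X_i>x)=e^{-x^\alpha}$ for $x\ge0$, with $\alpha>0$ and $\mathcal X=\R^d_+$.
\item[(S)] $X_i$ has density proportional to $e^{-|x|^\alpha}$, with $\alpha\ge1$ and $\mathcal X=\R^d$.
\end{itemize}
\end{assumption}
\begin{assumption}\label{as:L}\em
The loss $L:\mathcal X\to\R$ is the maximum of at most $K$ affine functions, called its pieces. In model (W) their slopes are nonnegative.
\end{assumption}
An algorithm knows $K$ and the law $\mu$ of $\XX$. It may evaluate $L$ at adaptively chosen random points of $\mathcal X$. Arithmetic is exact, and only evaluations are counted. No bound on the coefficients of $L$ is assumed. The VaR and CVaR are
\[
v_\beta=\inf\{u:P(L(\XX)>u)\le\beta\},\qquad C_\beta=\min_u\{u+\beta^{-1}\E(L(\XX)-u)^+\}.
\]
Let $\sigma_L$ be the largest standard deviation of $g(\XX)$ over the pieces $g$. Given $\beta\le e^{-2}$ and $\varepsilon\le1/2$, we seek $(\hat v,\hat C)$ such that, with probability at least $3/4$,
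\begin{equation}\label{eq:task}
v_{(1+\varepsilon)\beta}\le\hat v\le v_\beta\qquad\text{and}\qquad C_\beta-\varepsilon\sigma_L\le\hat C\le C_\beta .
\end{equation}
If the pieces have nonnegative means, the second requirement gives relative error $O(\varepsilon)$. Indeed, a piece $g$ has bounded kurtosis, so $C_\beta\ge C_{1/2}(g)=\E g+\E|g-\mathrm{median}(g)|\gtrsim\mathrm{sd}(g)$.

Let $N^*$ be the least number of evaluations with which some algorithm achieves \eqref{eq:task} for every loss in Assumption~\ref{as:L}. Throughout,
\[
\lambda=\log(1/\beta),\qquad\Gamma=\log(Kd\lambda/\varepsilon),\qquad\delta=e^{-C_1\Gamma},\qquad\Delta=C_2\Gamma .
\]
Note that $e^{C\Gamma}$ is a polynomial in $K,d,\lambda$ and $1/\varepsilon$.

\section{THE PROPOSED ALGORITHM}\label{sec:algo}
The algorithm keeps a list of discovered pieces, whose maximum is $\Lh\le L$, and draws random \emph{probes} in search of a point where $L>\Lh$. Finding large losses is not enough, since at such points an undiscovered piece may be covered by a known one. A probe has to be extreme for the unknown piece while staying moderate for all the known ones.

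Suppose $\alpha\ge1$; Section~\ref{sec:heavy} adapts the construction to $\alpha<1$. Define
\[
\Lambda(\bb)=\log\E e^{\bb^\intercal\XX},\qquad \ell_{\bb}(\yy)=\bb^\intercal\yy-\Lambda(\bb),\qquad d\mu_{\bb}=e^{\ell_{\bb}}d\mu .
\]
The tilted law $\mu_{\bb}$ has mean $\xx(\bb)=\nabla\Lambda(\bb)$ and rate $I(\bb)=\ell_{\bb}(\xx(\bb))$. If $\lambda\le10\Delta$, a probe is simply a draw from $\mu$. Otherwise, for each nonconstant listed piece, take the positive multiple $\bb'$ of its slope with $I(\bb')=\lambda-\Delta$. Let $B$ consist of these tilts and $\bm0$, and put
\[
\mathcal P=\{\yy\in\mathcal X:\ell_{\bb'}(\yy)\le\lambda-2\Delta\text{ for all }\bb'\in B\}.
\]
A probe is of one of two kinds, each chosen with probability $1/2$.
\begin{itemize}
\item \emph{Direct probe.} Draw from $\mu_{\bb'}$, with $\bb'$ uniform in $B$.
\item \emph{Segment probe.} Draw $\YY,\YY'$ independently from a law $\pi$. Pick at random one of the two endpoints of $[\YY,\YY']\cap\mathcal P$, and add $\eta\bm U$. Here $\bm U$ is uniform on $[-1,1]^d\cap\mathcal X$, and $\eta>0$ is so small that no $\ell_{\bb'}$, $\bb'\in B$, changes by more than $\Delta$. If the intersection is empty, make a direct probe.
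\end{itemize}
The law $\pi$ depends only on the list and is specified in Sections~\ref{sec:light}--\ref{sec:heavy}. For Weibull inputs with $\alpha>1$, it takes a known mean $\zz=\xx(\bb^0)$, $\bb^0\in B$, and replaces each $z_i$ by $S_i\,\Poi(z_i/S_i)$ for suitable sizes $S_i$. When the $S_i$ are large, a few coordinates are stretched and the rest are set to zero, while the mean is preserved.

\begin{framed}
\noindent\textbf{Algorithm 1: Learning the relevant pieces of a black-box loss}\\
\textbf{Input:} $\beta,\varepsilon,K$. Set $R=C\Gamma$ if $\kappa=0$, and $R=C\Gamma^2\lambda^\kappa$ if $\kappa>0$.\\
\textbf{1. Initialize:} Draw a point from $\mu$. Recover the piece active there by forward differences, and put it in the list.\\
\textbf{2. Probe:} Evaluate $L$ at up to $\lceil e^R\log(8K)\rceil$ independent probes. As soon as $L>\Lh$ at one of them, recover the piece active there, add it to the list, and restart this step.\\
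\textbf{3. Return:} When no probe succeeds, or the list has $K$ pieces, return the VaR and CVaR of $\Lh(\XX)$.
\end{framed}

Step 3 needs no evaluations. For $\alpha\ge1$ and $\lambda>10\Delta$, the algorithm has also learned an efficient change of measure. By (N1) below, the equal mixture of the laws $\mu_{\bb'}$, $\bb'\in B$, has likelihood ratio at most $(K+1)e^\Delta\beta$ on $\{\Lh>\hat v\}$. Its second moment is therefore at most $e^{C\Gamma}\beta^2$. Any superpolynomial cost comes from finding the sampler.

\section{COMPLEXITY GUARANTEES}
\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:X} and \ref{as:L}, Algorithm 1 achieves \eqref{eq:task} with probability at least $3/4$. Its number of evaluations is at most
\[
(Kd\lambda/\varepsilon)^C\quad\text{if }\kappa=0,\qquad\qquad\exp(C\Gamma^2\lambda^\kappa)\quad\text{if }\kappa>0 .
\]
\end{theorem}
The lower bound holds for a much weaker task and a stronger oracle.
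\begin{theorem}\label{thm:lower}
Let $\kappa>0$, $\lambda\ge C$, $d\ge2\lambda$ and $K\ge8\lambda+1$. Suppose that, for every nonnegative, positively homogeneous loss in Assumption~\ref{as:L}, an algorithm returns a number in $[v_{2\beta}/2,\,2C_\beta]$ with probability at least $3/4$. Then it uses at least $\exp(c\lambda^\kappa)$ evaluations in the worst case, even if each evaluation also reveals an active piece.
\end{theorem}
The Weibull law is infinitely divisible if and only if $\alpha\le1$ (Steutel and van Harn 2004). The law in (S) is infinitely divisible if and only if $\alpha\in\{1,2\}$ (Dytso et al.\ 2018). These are the zeros of \eqref{eq:kappa}, which gives the following.
\begin{corollary}
In models {\rm(W)} and {\rm(S)}, $N^*$ is bounded by a polynomial in $K,d,\lambda,1/\varepsilon$ if and only if $X_1$ is infinitely divisible. Otherwise, for fixed $\varepsilon$, $\min(K,d)\ge9\lambda$ and $\log(Kd)=\lambda^{o(1)}$,
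\[
\log N^*=\lambda^{\kappa+o(1)}\qquad\text{as }\beta\to0 .
\]
\end{corollary}
Since $\kappa<1$, Theorem~\ref{thm:upper} also gives $N^*=\beta^{-o(1)}$ whenever $\Gamma=o(\lambda^{(1-\kappa)/2})$.

\begin{example}\em
To see where $\kappa$ comes from, take Weibull inputs with $\alpha>1$. Let one piece be an average over about $\lambda$ unknown coordinates. It becomes large when all of them are moderately large. Let the other pieces dominate it as soon as the overall average is large or some coordinate exceeds $\lambda^{1/\alpha}$. To expose the unknown piece, a query must place about $\lambda/\lambda^{1/\alpha}$ spikes on the right coordinates, and each placement is a guess. For $\alpha=1$ a bounded number of spikes is enough.
\end{example}

The two theorems differ by the factor $\Gamma^2$ in the exponent, and we do not close this gap. The model is also narrower than that of Deo and Murthy (2021). We do not treat nonconvex losses or general copulas.

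\section{EXAMPLES}
The examples below are applications of the theorems. We report no simulations, and the constants have not been optimized.

\subsection{PERT networks} The completion time of a project with $d$ tasks and $K$ paths satisfies Assumption~\ref{as:L}. Suppose the durations are independent Weibull variables of shape $\alpha\le1$. Then its VaR and CVaR can be found from polynomially many evaluations in $K,d,\lambda,1/\varepsilon$, without knowing the network. For shape $1.1$ the exponent in Theorem~\ref{thm:upper} is $1/11$, and for shape $2$ it is $1/2$.

\subsection{Factor models} Let the risk factors be $A\XX$ for a known matrix $A$, nonnegative in model (W). If $L$ satisfies Assumption~\ref{as:L}, so does $\xx\mapsto L(A\xx)$, and Theorem~\ref{thm:upper} covers this form of dependence. For symmetric factors, the hardest index between the Laplace and Gaussian laws is $\alpha=\sqrt2$, where $\kappa=3-2\sqrt2$.

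\section{PROOF OF THEOREM \ref{thm:upper}}
\subsection{Reduction to finding one piece}
Fix a nonempty list, and let $u$ be the VaR of $\Lh(\XX)$. For a piece $g$ of $L$, put $E_g=\{g>\max(u,\Lh)\}$.

\begin{lemma}\label{lem:cert}
If $\mu(E_g)\le\delta\beta$ for every piece $g$, the VaR and CVaR of $\Lh(\XX)$ satisfy \eqref{eq:task}.
\end{lemma}
\begin{proof}
The upper bounds follow from $\Lh\le L$. Also $\mu(L>u)\le(1+K\delta)\beta\le(1+\varepsilon)\beta$, so $u\ge v_{(1+\varepsilon)\beta}$. Using $u$ in the formula for $C_\beta$ gives
\[
C_\beta-\hat C\le\beta^{-1}\sum_g\E[g-u;E_g].
\]
Since $\mu(g>u)<3/4$, Chebyshev's inequality gives $\E g\le u+2\sigma_L$. Symmetrization and Khintchine's inequality give $\|g-\E g\|_q\lesssim q^{1/2+1/\alpha}\sigma_L$ for $q\ge2$. By H\"older's inequality with $q=\log(1/(\delta\beta))$,
\[
C_\beta-\hat C\lesssim K\delta(\lambda+C_1\Gamma)^{1/2+1/\alpha}\sigma_L .
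\]
This is at most $\varepsilon\sigma_L$ when $C_1$ is large.
\end{proof}

\begin{proposition}\label{prop:hit}
If $\mu(E_g)>\delta\beta$, a probe lands in $E_g$ with probability at least $e^{-R}$.
\end{proposition}

Theorem~\ref{thm:upper} follows from these two statements. There are at most $K$ lists. At a list that violates the hypothesis of Lemma~\ref{lem:cert}, the algorithm stops with probability at most $1/(8K)$.

It remains to justify the forward differences. They are exact if their step is smaller than the distance from the point to each of the at most $K^2$ hyperplanes on which two distinct pieces agree. Every probe has a known absolutely continuous law. For such a law, the mass of the $t$-neighbourhood of a hyperplane tends to zero as $t\to0$, uniformly over hyperplanes. The steps can therefore be chosen, without knowing $L$, so that all recoveries are exact with probability at least $7/8$. The total number of evaluations is at most $K(\lceil e^R\log(8K)\rceil+d+1)$.

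We now prove Proposition~\ref{prop:hit}. If $\lambda\le10\Delta$, a draw from $\mu$ succeeds with probability at least $\delta\beta\ge e^{-C\Gamma}$. If $g$ is constant, then $E_g\supset\{\Lh\le u\}$, and again a draw from $\mu$ suffices. Assume neither case holds.

Let $H=\{g>u'\}$, where $u'\ge u$ is smallest subject to $\mu(H)\le2\beta$. If $u'=u$, then $E_g\subset H$. If $u'>u$, then $\mu(H\cap E_g)\ge2\beta-\mu(\Lh>u)\ge\beta$. In either case
\begin{equation}\label{eq:H}
\mu(H)\le2\beta,\qquad\mu(H\cap E_g)\ge\delta\beta .
\end{equation}

\subsection{Tilts and segment probes}\label{sec:tilts}
Let $\alpha\ge1$. Call $\bb$ \emph{admissible} if $\Lambda(\bb)<\infty$ and, in model (W), $\bb\ge\bm0$. Define
\[
D(\bb,\bb')=\Lambda(\bb')-\Lambda(\bb)-(\bb'-\bb)^\intercal\xx(\bb).
\]
This is a sum of coordinate terms $D_i(\bb,\bb')$. We have $I(\bb)=D(\bb,\bm0)$ and
\begin{equation}\label{eq:id}
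\ell_{\bb}(\yy)-\ell_{\bb'}(\yy)=D(\bb,\bb')-(\bb'-\bb)^\intercal(\yy-\xx(\bb)).
\end{equation}

Suppose $\alpha>1$, and let $\Lambda_1$ be the cumulant function of $X_1$. As $\theta\to\infty$, the substitution $x=\theta^{p-1}y$ turns the exponent $\theta x-x^\alpha$ of the tilted density into $\theta^p(y-y^\alpha)$. Laplace's method then gives $\Lambda_1''(\theta)\asymp(1+|\theta|)^{p-2}$ for all admissible $\theta$. In model (W) the upper bound also holds for $\theta<0$, because $\Lambda_1''(\theta)\sim\alpha\theta^{-2}$ as $\theta\to-\infty$. Put $M(\theta,\theta')=1+|\theta|+|\theta'|$. Since $p-2>-1$, integration gives
\begin{equation}\label{eq:D}
D_i(\bb,\bb')\asymp(b_i-b_i')^2M(b_i,b_i')^{p-2},\qquad|x_i(\bb)-x_i(\bb')|\asymp|b_i-b_i'|\,M(b_i,b_i')^{p-2}
\end{equation}
for admissible tilts. The upper bounds hold for all tilts. In model (W) we also have $x_i(\bb)\asymp(1+b_i)^{p-1}$. Under $\mu_{\bb}$, the variance of $\ell_{\bb}$ is $\sum_ib_i^2\Lambda_1''(b_i)\asymp I(\bb)$.

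Suppose $\alpha=1$. Each $X_i$ is a standard exponential variable or a difference of two. Tilting gives these at most $2d$ variables the scales $\varsigma=1/(1\mp b_i)\ge1/2$. Then $I(\bb)=\sum(\varsigma-1-\log\varsigma)$, and the variance of $\ell_{\bb}$ under $\mu_{\bb}$ is $\sum(\varsigma-1)^2\lesssim I(\bb)+I(\bb)^2$.

In both cases, $Z=\ell_{\bb}-I(\bb)$ is centred and log-concave under $\mu_{\bb}$, with standard deviation $\lesssim1+I(\bb)$. A log-concave density with mean $0$ and variance $1$ is at least an absolute constant on $[-1/9,1/9]$ (Lov\'asz and Vempala 2007, Lemma 5.5 and Theorem 5.14). Since $\mu(Z>0)=e^{-I(\bb)}\E_{\bb}[e^{-Z};Z>0]$, for $\bb\ne\bm0$ we get
\begin{equation}\label{eq:RC}
\frac{c\,e^{-I(\bb)}}{1+I(\bb)}\le\mu\big(\ell_{\bb}>I(\bb)\big)\le e^{-I(\bb)} .
\end{equation}
This has two consequences.
\begin{itemize}
\item[(N1)] If $\ell_{\bb'}(\yy)\le\lambda-\Delta$ for all $\bb'\in B$, then $\Lh(\yy)\le u$.
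\item[(N2)] There is an admissible $\bb$ with $|I(\bb)-\lambda|\le\Delta$ and $H=\{\ell_{\bb}>I(\bb)\}$. Moreover $\mu(H\cap E_g)\ge e^{-\lambda-\Delta}$, and hence $\mu_{\bb}(H\cap E_g)\ge e^{-2\Delta}$.
\end{itemize}
For (N1), let $g'$ be a nonconstant listed piece with tilt $\bb'$. By \eqref{eq:RC}, the halfspace $\{\ell_{\bb'}>\lambda-\Delta\}$ has probability above $4\beta$ when $C_2$ is large. It therefore contains the parallel halfspace $\{g'>u\}$. Constant listed pieces are at most $u$. For (N2), let $\av$ be the slope of $g$. The halfspaces $\{\ell_{\theta\av}>I(\theta\av)\}$ are parallel to $H$ and move continuously with $\theta$. Their probability exceeds $4\beta$ at rate $\lambda-\Delta$ and is at most $e^{-\lambda-\Delta}$ at rate $\lambda+\Delta$. Now use \eqref{eq:H}.

Fix $\bb$ from (N2), and define the convex sets
\[
G=\{\yy\in\mathcal X:\ell_{\bb}(\yy)-\ell_{\bb'}(\yy)\ge4\Delta\text{ for all }\bb'\in B\},\qquad H^-=\{\ell_{\bb}\le\lambda+2\Delta\}.
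\]
\begin{lemma}\label{lem:seg}
If $\pi(G\cap H)\ge q$ and $\pi(G\cap H^-)\ge q$, a segment probe lands in $E_g$ with probability at least $q^2/4$.
\end{lemma}
\begin{proof}
Let $\YY\in G\cap H$ and $\YY'\in G\cap H^-$. Since $I(\bb)<\lambda+2\Delta$, the segment contains a point of $G\cap H\cap H^-$. As $G\cap H^-\subset\mathcal P$, the segment $[\YY,\YY']\cap\mathcal P$ meets the halfspace $H$. So one of its endpoints lies in $H$. With probability at least $1/2$, adding $\eta\bm U$ does not decrease $\ell_{\bb}$. The resulting point has $g>u$, and it has $\Lh\le u$ by (N1).
\end{proof}

\subsection{The case $\alpha>1$}\label{sec:light}
Let $\bb^0$ minimize $D(\bb,\cdot)$ over $B$, and let $\rho$ be the minimum. Since $\bm0\in B$, we have $\rho\le I(\bb)\le2\lambda$.

\medskip\noindent\textbf{A known tilt is close.} Suppose $\rho\le8\Delta$. By \eqref{eq:D},
\[
\log\int(d\mu_{\bb}/d\mu_{\bb^0})^2d\mu_{\bb^0}=D(\bb,\bb^0)+D(\bb,2\bb-\bb^0)\lesssim\rho .
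\]
The Cauchy--Schwarz inequality and (N2) give $\mu_{\bb^0}(E_g)\ge e^{-C\Gamma}$. Direct probes therefore suffice.

\medskip\noindent\textbf{All known tilts are far.} Suppose $\rho>8\Delta$. Let $r$ be the power of two with $r\le\rho<2r$, and put
\[
m=C_5\Gamma,\qquad h=r/m,\qquad\xx=\xx(\bb),\qquad\zz=\xx(\bb^0).
\]
Set $s=1$ if $\kappa=0$, and $s=1/\Gamma$ otherwise. We construct a law $\pi_{\bb^0,r}$ that does not depend on $\bb$, and a law $\nu$ that is used only in the analysis, with the following properties.
\begin{itemize}
\item[(P1)] Under $\nu$, the vector $\YY$ has mean $\xx$ and independent nondegenerate coordinates of kurtosis $\lesssim\lambda$. Each coordinate is a sum of a constant, a Gaussian variable and an independent multiple of a Poisson variable; the last two may be absent.
\item[(P2)] If $\bb'=\bb+\ww$ is admissible and $D(\bb,\bb')=\rho$, then $\mathrm{Var}_\nu(\ww^\intercal\YY)\lesssim h\rho$, and the Poisson jumps of $\ww^\intercal\YY$ have size $\lesssim h$. The constants here do not depend on $C_5$.
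\item[(P3)] $\Psi:=\log\int(d\nu/d\pi_{\bb^0,r})^{1+s}d\pi_{\bb^0,r}\lesssim m\lambda^\kappa$.
\end{itemize}
The law $\pi$ is the equal mixture of the $\pi_{\bb^0,r}$ over $\bb^0\in B$ and over powers of two $1\le r\le2\lambda$.

We first show that (P1)--(P3) suffice. Let $\bb'\in B$ and $D=D(\bb,\bb')\ge\rho$. Choose $t\in(0,1]$ so that $\ww=t(\bb'-\bb)$ satisfies $D(\bb,\bb+\ww)=\rho$. Convexity gives $tD\ge\rho$. By (P2) and Bernstein's inequality,
\[
\nu\big((\bb'-\bb)^\intercal(\YY-\xx)>D/2\big)\le\nu\big(\ww^\intercal(\YY-\xx)>\rho/2\big)\le e^{-cm}.
\]
Since $D/2>4\Delta$, identity \eqref{eq:id} gives $\nu(G^c)\le(K+1)e^{-cm}$.

By (P1), $Z=\ell_{\bb}(\YY)-I(\bb)$ is centred under $\nu$ and has kurtosis $\lesssim\lambda$. Each sign of a centred variable has probability at least $(\E Z^2)^2/(4\E Z^4)$, by H\"older's inequality and $\E Z^+=\E|Z|/2$. So for large $C_5$, both $G\cap H$ and $G\cap H^-$ have $\nu$-probability at least $c/\lambda$. H\"older's inequality also gives
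\[
\pi_{\bb^0,r}(A)\ge\nu(A)^{1+1/s}e^{-\Psi/s}\quad\text{for every event }A .
\]
Lemma~\ref{lem:seg} thus applies with $q=\exp(-C\Gamma\lambda^\kappa/s)$, which proves Proposition~\ref{prop:hit}.

For the constructions, put
\[
\Theta=r^{1/p},\qquad A_i=\max(1+|b_i^0|,\Theta),\qquad M_i=M(b_i,b_i'),\qquad M_i^0=M(b_i,b_i^0),
\]
with $\bb'$ as in (P2), and write $D_i^0=D_i(\bb,\bb^0)$. If $1+|\theta'|\ge2(1+|\theta|)$, then $|\theta-\theta'|\asymp M(\theta,\theta')$, so the divergence in \eqref{eq:D} is of order $M(\theta,\theta')^p$. As all the divergences here are $\lesssim r$, it follows that $1+|b_i|\lesssim A_i$, and then that $1+|b_i'|\lesssim A_i$. Hence
\begin{equation}\label{eq:A}
M_i\lesssim A_i,\qquad A_i/M_i^0\le\Theta .
\end{equation}
A shift $t$ of a Gaussian variable of variance $\sigma^2$ contributes at most $t^2/\sigma^2$ to $\Psi$. Replacing $\Poi(t_0)$ by $\Poi(t)$ contributes
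\begin{equation}\label{eq:poi}
t^{1+s}t_0^{-s}-(1+s)t+st_0 .
\end{equation}
This is at most $(t-t_0)^2/t_0$, and also at most $t(t/t_0)^s+t_0$. So it is $\lesssim(t-t_0)^2/(t+t_0)$ whenever $(t/t_0)^s\lesssim1$.

\medskip\noindent\textbf{(a) Model (W).} Let $S_i=h/A_i$. Take $Y_i=S_i\Poi(x_i/S_i)$ under $\nu$, and $Y_i=S_i\Poi(z_i/S_i)$ under $\pi_{\bb^0,r}$. The excess kurtosis under $\nu$ is $S_i/x_i\lesssim\lambda$. By \eqref{eq:D} and \eqref{eq:A},
\[
\sum_iw_i^2S_ix_i\lesssim h\sum_iw_i^2M_i^{p-2}\lesssim h\rho,\qquad|w_i|S_i\le hM_i/A_i\lesssim h .
\]
Since $I(\bb)\le2\lambda$, we have $x_i/z_i\lesssim\lambda$, so $(x_i/z_i)^s\lesssim1$. Moreover $(x_i-z_i)^2\asymp D_i^0(M_i^0)^{p-2}$ and $x_i+z_i\asymp(M_i^0)^{p-1}$. Therefore
\[
\Psi\lesssim\sum_i\frac{(x_i-z_i)^2}{S_i(x_i+z_i)}\lesssim\frac1h\sum_iD_i^0\frac{A_i}{M_i^0}\lesssim m\Theta=m\,r^{1-1/\alpha}.
\]

\noindent\textbf{(b) Model (S), $\alpha\ge2$.} Here $p\le2$. Take independent Gaussian coordinates of variances $hA_i^{p-2}$, with mean $\xx$ under $\nu$ and mean $\zz$ under $\pi_{\bb^0,r}$. Property (P2) follows from $A_i^{p-2}\lesssim M_i^{p-2}$. Also
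\[
\Psi\lesssim\frac1h\sum_iD_i^0(A_i/M_i^0)^{2-p}\lesssim m\Theta^{2-p}=m\,r^{1-2/\alpha}.
\]

\noindent\textbf{(c) Model (S), $1<\alpha<2$.} Here $p>2$, and both kinds of noise are needed. Put $S=h/\Theta$ and $\sigma_i^2=h(1+|b_i^0|)^{p-2}$. Under $\pi_{\bb^0,r}$, let
\[
Y_i=N(z_i,\sigma_i^2)+S\,\Poi(1/d)-S\,\Poi(1/d),
\]
with all variables independent. Let $\tau=\Theta^{1/(p-1)}$ and $U=\{i:1+|b_i|>2\tau(1+|b_i^0|)\}$. Under $\nu$, let
\[
Y_i=\begin{cases}N(x_i,\sigma_i^2),&i\notin U,\\ N(z_i,\sigma_i^2)+\mathrm{sign}(x_i-z_i)\,S\,\Poi(t_i),&i\in U,\end{cases}\qquad t_i=|x_i-z_i|/S .
\]
The excess kurtosis is at most $S^2/\sigma_i^2\le h\le2\lambda$. For $i\in U$, \eqref{eq:D} gives
\begin{equation}\label{eq:U}
\tau\le1+|b_i|\lesssim\Theta,\qquad D_i^0\asymp(1+|b_i|)^p,\qquad|x_i-z_i|\asymp(1+|b_i|)^{p-1}.
\end{equation}

To check (P2), consider first the Gaussian variance. If $1+|b_i^0|\le2M_i$, then $w_i^2\sigma_i^2\lesssim hD_i(\bb,\bb')$. Otherwise $w_i^2\sigma_i^2\le h(1+|b_i^0|)^p\lesssim hD_i^0$. The sum over $i$ is thus $\lesssim h\rho$. By \eqref{eq:U}, the Poisson variance is
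\[
\sum_{i\in U}w_i^2S|x_i-z_i|\lesssim h\sum_iw_i^2M_i^{p-2}\lesssim h\rho .
\]
Also $|w_i|^p\lesssim D_i(\bb,\bb')\lesssim r$, so $|w_i|S\lesssim h$.

For (P3), Jensen's inequality lets us compare the underlying Gaussian and Poisson variables rather than their sums. For $i\notin U$ we have $M_i^0\le3\tau(1+|b_i^0|)$, so the Gaussian shifts contribute
\[
\sum_{i\notin U}(x_i-z_i)^2/\sigma_i^2\lesssim h^{-1}\tau^{p-2}\sum_iD_i^0\lesssim m\tau^{p-2}.
\]
By \eqref{eq:U}, $t_i\lesssim m$, so $(dt_i)^s\lesssim1$. By \eqref{eq:poi}, the $2d$ Poisson variables contribute
\[
\lesssim1+\sum_{i\in U}t_i\lesssim1+\frac{\Theta}{h\tau}\sum_iD_i^0\lesssim m\tau^{p-2}.
\]
Finally, $\tau^{p-2}=r^{(\alpha-1)(2-\alpha)/\alpha}$. This completes the case $\alpha>1$.

\subsection{The case $\alpha=1$}\label{sec:exp}
Here we use infinite divisibility directly. Let $n=\lceil2d\log(12\lambda)\rceil$. Split each exponential variable into $n$ independent Gamma variables of shape $1/n$. This writes $\XX=\bm\xi_1+\dots+\bm\xi_n$, with i.i.d.\ increments under every tilt. Put $\YY_j=(n/j)(\bm\xi_1+\dots+\bm\xi_j)$. The likelihood ratio of the first $j$ increments, for tilt $\bb$ against tilt $\bb'$, is
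\begin{equation}\label{eq:LR}
\exp\big((j/n)(\ell_{\bb}-\ell_{\bb'})(\YY_j)\big).
\end{equation}
Since $I(\bb)\le2\lambda$, all scales under $\bb$ lie in $[1/2,6\lambda]$. Let $\bm\xi^*$ be an increment with every scale equal to $6\lambda$. An increment under $\bb$ has density at most $(12\lambda)^{2d/n}\le e$ with respect to the law of $\bm\xi^*$.

Define $\pi$ as follows. Choose $\bb'\in B$ and $j\le n$ uniformly. Draw $\bm\xi_1,\dots,\bm\xi_{j-1}$ under $\bb'$, and return $(n/j)(\bm\xi_1+\dots+\bm\xi_{j-1}+\bm\xi^*)$.

Let $j_*$ be the first $j$ with $\YY_j\in G$. On $\{j_*=j\}$, the ratio \eqref{eq:LR} at time $j-1$ is at most $e^{4\Delta}$ for some $\bb'\in B$. Summing over $j$ and $\bb'$ gives
\begin{equation}\label{eq:dom}
P_{\bb}(j_*\le n,\ \YY_{j_*}\in A)\le n(K+1)e^{4\Delta+1}\pi(A)\quad\text{for every event }A .
\end{equation}

Let $E=H\cap E_g\cap H^-$. Since $\mu(\ell_{\bb}>\lambda+2\Delta)\le e^{-\lambda-2\Delta}$, (N2) gives $\mu(E)\ge e^{-\lambda-\Delta}/2$, and hence $\mu_{\bb}(E)\ge e^{-2\Delta}/2$. Outside $G$, we have $d\mu_{\bb}/d\mu_{\bb'}\le e^{4\Delta}$ for some $\bb'\in B$. So if $\mu_{\bb}(E\setminus G)\ge e^{-2\Delta}/4$, a direct probe succeeds with probability at least $e^{-C\Gamma}$.

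Otherwise $P_{\bb}(\YY_n\in E\cap G)\ge e^{-2\Delta}/4$. This event implies $j_*\le n$, and it is invariant under permutations of the increments. The numbers $\ell_{\bb}(\YY_j)$ are the running averages of $\ell_{\bb}(n\bm\xi_1),\dots,\ell_{\bb}(n\bm\xi_n)$. Every real sequence has a cyclic shift whose running averages are all at least the overall average: start just after a minimum of the centred partial sums. Likewise, some shift has all running averages at most the overall average. By exchangeability, conditionally on $\YY_n\in E\cap G$, each of the events
\[
\{\YY_j\in H\text{ for all }j\}\qquad\text{and}\qquad\{\YY_j\in H^-\text{ for all }j\}
\]
has probability at least $1/n$. By \eqref{eq:dom}, Lemma~\ref{lem:seg} applies with $q=e^{-C\Gamma}$.

\subsection{The case $\alpha<1$}\label{sec:heavy}
We are in model (W). Let $T^\alpha=C_3\Gamma$. We first show that only one coordinate above $T$ matters. We then guess that coordinate and tilt the others.

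\medskip\noindent\textbf{One large coordinate.} For $y'\ge y\ge0$, concavity gives $(y'+y)^\alpha\le y'^\alpha+(2^\alpha-1)y^\alpha$. Conditioning on the smaller of two coordinates, we obtain for $t\ge0$
\[
P\big(X_i+X_j>t,\ \min(X_i,X_j)>T\big)\le2e^{-t^\alpha}\E\big[e^{(2^\alpha-1)X_1^\alpha};X_1>T\big]\le Ce^{-cT^\alpha}P(X_i>t).
\]
Let $\av$ be the slope of $g$, with $a_i\ge a_j$ and $a_i>0$. Given the other coordinates, $H$ lies between $\{X_i>t\}$ and $\{X_i+X_j>t\}$ for some $t\ge0$, up to null sets. Hence $\mu(H,X_i>T,X_j>T)\le Ce^{-cT^\alpha}\mu(H)$. The same bound is immediate if $a_i=a_j=0$. For large $C_3$, \eqref{eq:H} therefore yields an index $i$ with
\begin{equation}\label{eq:one}
\mu\big(H\cap E_g,\ X_j\le T\text{ for all }j\ne i\big)\ge\delta\beta/(2d).
\end{equation}

Let $\mu^\circ$ be the law of $(X_j)_{j\ne i}$. Let $\mu'$ be this law conditioned on $[0,T]^{d-1}$, an event of probability at least $1/2$. Write $F_\omega$ for the slice of a set $F$ at $x_i=\omega^{1/\alpha}$, and put $\lambda'=\lambda-\omega$. Let $F$ be either $H$ or $\{g'>u\}$ for a listed piece $g'$. Then $F$ is increasing, so $e^{-\omega}\mu^\circ(F_\omega)\le\mu(F)\le2\beta$. Thus
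\begin{equation}\label{eq:slice}
\mu^\circ(F_\omega)\le2e^{-\lambda'},\qquad\mu'(F_\omega)\le4e^{-\lambda'}.
\end{equation}
The function $f(\omega)=e^{\lambda'}\mu'((H\cap E_g)_\omega)$ is at most $\min(4,e^{\lambda-\omega})$. By \eqref{eq:one}, its integral over $\omega\ge0$ is at least $\delta/(2d)$. For large $C_2$, the set of $\omega\in[0,\lambda+\Delta]$ with $f(\omega)\ge e^{-\Delta}$ therefore has length at least $\delta/(16d)$.

With probability $1/2$, the probe is a draw from $\mu$. Otherwise it chooses $i$ and $\omega\in[0,\lambda+\Delta]$ uniformly, and works in the slice. With probability at least $e^{-C\Gamma}$, it finds the index in \eqref{eq:one} and a value with $f(\omega)\ge e^{-\Delta}$. Condition on this. If $\lambda'\le C_4\Gamma$, the probe draws the other coordinates from $\mu'$, and succeeds with probability at least $e^{-\lambda'-\Delta}\ge e^{-C\Gamma}$. If $\lambda'>C_4\Gamma$, it proceeds as in Section~\ref{sec:algo}, with $(\mu',\lambda')$ in place of $(\mu,\lambda)$ and with the following tilts.

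\medskip\noindent\textbf{Tilts in the slice.} Let $\theta_0=T^{\alpha-1}/4$, and call the tilts in $[0,\theta_0]^{d-1}$ admissible. For $|\theta|\le2\theta_0$ and $0\le x\le T$, we have $|\theta x|\le x^\alpha/2$. So for such $\theta$, a tilted coordinate has mean and variance of order $1$ and bounded third moment, uniformly in $T$. In particular,
\begin{equation}\label{eq:euclid}
D(\bb,\bb')\asymp\|\bb-\bb'\|_2^2,\qquad|x_j(\bb)-x_j(\bb')|\asymp|b_j-b_j'|,\qquad x_j(\bb)\asymp1
\end{equation}
on $[-2\theta_0,2\theta_0]^{d-1}$. Under $\mu'_{\bb}$, the variable $Z=\ell_{\bb}-I(\bb)$ has variance of order $I(\bb)$. Since $\|\bb\|_\infty\le1$, the Berry--Esseen theorem gives $\mu'_{\bb}(0<Z\le C)\gtrsim I(\bb)^{-1/2}$ when $I(\bb)$ is large. So \eqref{eq:RC} holds for $\mu'$ at these rates.

Let $F_\omega=\{\av^\intercal\yy>u_F\}$ satisfy \eqref{eq:slice}, with $\av\ge\bm0$ and $\|\av\|_\infty=1$. We claim that
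\begin{equation}\label{eq:sparse}
I(\theta_0\av)<2\lambda'\quad\Longrightarrow\quad F_\omega\subset\{\ell_{\theta_0\av}>2\lambda'\}.
\end{equation}
The hypothesis and \eqref{eq:euclid} give $\theta_0^2\|\av\|_2^2\lesssim\lambda'$. Under $\mu^\circ$, a coordinate with coefficient $1$ exceeds $t=(\lambda'-1)^{1/\alpha}$ with probability $e^{1-\lambda'}$. Independently, the remaining sum is within $C\|\av\|_2$ of its mean with probability at least $3/4$. Since $3e/4>2$, and truncation only lowers means, \eqref{eq:slice} forces $u_F\ge t+\av^\intercal\xx(\bm0)-C\|\av\|_2$. Hence on $F_\omega$,
\[
\ell_{\theta_0\av}>\theta_0t-C\theta_0\|\av\|_2-C\theta_0^2\|\av\|_2^2\ge c\lambda'(\lambda'/T^\alpha)^{(1-\alpha)/\alpha}-C\lambda' .
\]
This exceeds $2\lambda'$ when $C_4$ is large, which proves \eqref{eq:sparse}.

For each listed piece that is nonconstant on the slice, normalize its slope $\av$ as above. Take $\bb'=\theta\av$ with $I(\bb')=\lambda'-\Delta$ if this is possible with $\theta\le\theta_0$, and take $\bb'=\theta_0\av$ otherwise. Property (N1) follows from \eqref{eq:RC} and \eqref{eq:slice} in the first case, and from \eqref{eq:sparse} in the second. Listed pieces that are constant on the slice are at most $u$ there, by \eqref{eq:slice}.

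For $H_\omega$, the conclusion of \eqref{eq:sparse} would give $\mu'(H_\omega)\le e^{-2\lambda'}$, contradicting $f(\omega)\ge e^{-\Delta}$. So its normalized slope satisfies $I(\theta_0\av)\ge2\lambda'$. Property (N2) now follows as in Section~\ref{sec:tilts}.

Finally, apply Section~\ref{sec:light} with $s=1$ and with \eqref{eq:euclid} in place of \eqref{eq:D}. The close case is unchanged. In the far case, use construction (a) with $S_j=h$. The excess kurtosis is $\lesssim h$, the variance is $\lesssim h\|\ww\|_2^2\lesssim h\rho$, and the jumps are at most $h$. Also
\[
\Psi\le\sum_j\frac{(x_j-z_j)^2}{hz_j}\lesssim\rho/h\lesssim m .
\]
So (P1)--(P3) hold with $\kappa=0$. This proves Proposition~\ref{prop:hit}, and with it Theorem~\ref{thm:upper}.\qed

\section{PROOF OF THEOREM \ref{thm:lower}}
Here $\alpha>1$. By ignoring coordinates, we may assume that $d$ is a power of two in $[\lambda,2\lambda)$. Let $Q$ be an orthogonal matrix with entries $\pm d^{-1/2}$, and define
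\[
L_0(\xx)=\begin{cases}\max\big(\lambda^{-1/\alpha}\|\xx\|_\infty,\ d^{-1}\sum_ix_i\big)&\text{in model (W)},\\[2pt]
\max\big(\lambda^{-1/\alpha}\|\xx\|_\infty,\ \lambda^{-1/2}\|Q\xx\|_\infty\big)&\text{in model (S)}.\end{cases}
\]
This loss has at most $4d$ pieces. Each piece $g'$ satisfies $\log\E e^{\lambda g'(\XX)}\lesssim\lambda$, because $\Lambda_1(\lambda^{1/p})$, $d\Lambda_1(\lambda/d)$ and, in model (S), $d\Lambda_1(\sqrt{\lambda/d})$ are all $\lesssim\lambda$. Jensen's inequality on the upper tail gives $e^{\lambda C_\beta}\le\beta^{-1}\E e^{\lambda L_0(\XX)}$. Hence $C_\beta(L_0)\le C_0$ for a constant $C_0\ge1$.

\medskip\noindent\textbf{The hidden piece.} Choose $C'\ge1$ with $P(X_1>t)\ge e^{-C't^\alpha}$ for $t\ge1$. We select a level $t\ge1$ and a power of two $k\le d$ with $C'kt^\alpha\le\lambda/2$.
\begin{itemize}[nosep]
\item In model (W), and in model (S) with $\alpha>2$, take $t=10C_0$ and $k\asymp\lambda$.
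\item In model (S) with $1<\alpha<2$, take $k\asymp\lambda^{2-\alpha}$ and $t=(\lambda/(2C'k))^{1/\alpha}\asymp\lambda^{1-1/\alpha}$.
\end{itemize}
Split the coordinates into $k$ equal blocks. Independently for each block $j$, choose a uniform index $J_j$ in it and a sign $\zeta_j$. The sign is $+1$ in model (W) and uniform in model (S). Put
\[
g(\xx)=\frac{5C_0}{kt}\sum_{j=1}^k\zeta_jx_{J_j},\qquad L_1=\max(L_0,g).
\]
For every such choice, $P(g(\XX)>5C_0)\ge P(X_1>t)^k\ge e^{-\lambda/2}>2\beta$. So $v_{2\beta}(L_1)\ge5C_0$. A correct answer is therefore at most $2C_0$ for $L_0$, and at least $5C_0/2$ for $L_1$.

\medskip\noindent\textbf{One evaluation rarely sees it.} We claim that for every fixed $\xx\in\mathcal X$,
\begin{equation}\label{eq:hide}
P\big(g(\xx)>L_0(\xx)\big)\le\exp(-c\lambda^\kappa),
\end{equation}
where the probability is over the choice of $g$. The case $\xx=\bm0$ is trivial, and by homogeneity we may assume $L_0(\xx)=1$. The event then says that $\sum_j\zeta_jx_{J_j}>kt/(5C_0)$. The summands are independent and bounded by $\lambda^{1/\alpha}$.

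In model (W), the threshold is $2k$. The sum has mean at most $k$ and variance at most $k\lambda^{1/\alpha}$. Bernstein's inequality gives the bound $\exp(-ck\lambda^{-1/\alpha})$, which is \eqref{eq:hide}.

In model (S), the sum is centred. Since $\|\xx\|_2^2=\|Q\xx\|_2^2\le d\lambda$, its variance is at most $k\min(\lambda,\lambda^{2/\alpha})$. Bernstein's inequality gives an exponent of order at least
\[
\min\Big\{\frac{kt^2}{\min(\lambda,\lambda^{2/\alpha})},\ \frac{kt}{\lambda^{1/\alpha}}\Big\}.
\]
For $\alpha>2$ this is of order $\lambda^{1-2/\alpha}$. For $1<\alpha<2$ both terms are of order $\lambda^{3-\alpha-2/\alpha}=\lambda^{(\alpha-1)(2-\alpha)/\alpha}$. This proves \eqref{eq:hide}.

\medskip\noindent\textbf{Adaptive algorithms.} Let the oracle report the active piece of least index, with $g$ listed last. Run an algorithm that makes at most $N$ evaluations on $L_0$ and on $L_1$, using the same internal randomness. The runs agree until the first query with $g>L_0$. The queries in the run on $L_0$ are independent of $g$. So by \eqref{eq:hide}, the outputs differ with probability at most $N\exp(-c\lambda^\kappa)$. Each output is correct with probability at least $3/4$, and no answer is correct for both losses. The outputs must therefore differ with probability at least $1/2$. Hence $N\ge\frac12\exp(c\lambda^\kappa)$, and decreasing $c$ completes the proof.\qed

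\section*{REFERENCES}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep0pt}
\item Arief, M., Y. Bai, W. Ding, S. He, Z. Huang, H. Lam, and D. Zhao. 2021. ``Certifiable Deep Importance Sampling for Rare-Event Simulation of Black-Box Systems''. arXiv:2111.02204.
\item Bai, Y., Z. Huang, H. Lam, and D. Zhao. 2022. ``Rare-Event Simulation for Neural Network and Random Forest Predictors''. \emph{ACM Transactions on Modeling and Computer Simulation} 32(3).
\item Ben Rached, N., Z. Botev, A. Kammoun, M.-S. Alouini, and R. Tempone. 2020. ``A Universal Splitting Estimator for the Performance Evaluation of Wireless Communications Systems''. \emph{IEEE Transactions on Wireless Communications} 19.
\item Bernard, L., A. Cohen, A. Guyader, and F. Malrieu. 2021. ``Recursive Estimation of a Failure Probability for a Lipschitz Function''. arXiv:2107.13369.
\item Deo, A., and K. Murthy. 2021. ``Efficient Black-Box Importance Sampling for VaR and CVaR Estimation''. arXiv:2106.10236.
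\item Deo, A., and K. Murthy. 2025. ``Achieving Efficiency in Black-Box Simulation of Distribution Tails with Self-Structuring Importance Samplers''. \emph{Operations Research} 73(1):325--343.
\item Diakonikolas, I., D. Kane, and M. Ma. 2024. ``Active Learning of General Halfspaces: Label Queries vs Membership Queries''. arXiv:2501.00508.
\item Dvoretzky, A., and T. Motzkin. 1947. ``A Problem of Arrangements''. \emph{Duke Mathematical Journal} 14:305--313.
\item Dytso, A., R. Bustin, H. V. Poor, and S. Shamai. 2018. ``Analytical Properties of Generalized Gaussian Distributions''. \emph{Journal of Statistical Distributions and Applications} 5:6.
\item Glynn, P. W. 1996. ``Importance Sampling for Monte Carlo Estimation of Quantiles''. In \emph{Proceedings of the 2nd St.\ Petersburg Workshop on Simulation}.
\item Gupta, M., and A. Deo. 2026. ``An Extreme Value Perspective on Learning Stress Laws''. arXiv:2607.10700.
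\item Karp, R. M., and M. Luby. 1983. ``Monte-Carlo Algorithms for Enumeration and Reliability Problems''. In \emph{24th Symposium on Foundations of Computer Science}, 56--64.
\item Lov\'asz, L., and S. Vempala. 2007. ``The Geometry of Logconcave Functions and Sampling Algorithms''. \emph{Random Structures \& Algorithms} 30(3):307--358.
\item Nagaev, A. V. 1969. ``Integral Limit Theorems Taking Large Deviations into Account When Cram\'er's Condition Does Not Hold. I''. \emph{Theory of Probability and Its Applications} 14:51--64.
\item Nemirovsky, A. S., and D. B. Yudin. 1983. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley.
\item Owen, A. B., Y. Maximov, and M. Chertkov. 2019. ``Importance Sampling the Union of Rare Events with an Application to Power Systems Analysis''. \emph{Electronic Journal of Statistics} 13:231--254.
\item Pisier, G. 1981. ``Remarques sur un r\'esultat non publi\'e de B. Maurey''. \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, expos\'e 5.
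\item Sadowsky, J. S., and J. A. Bucklew. 1990. ``On Large Deviations Theory and Asymptotically Efficient Monte Carlo Estimation''. \emph{IEEE Transactions on Information Theory} 36(3):579--588.
\item Steutel, F. W., and K. van Harn. 2004. \emph{Infinite Divisibility of Probability Distributions on the Real Line}. Marcel Dekker.
\item Wang, Q., A. Katsevich, and S. Tong. 2026. ``Geometry-Informed Importance Sampling for Rare Events''. arXiv:2610.27442.
\end{list}}
\end{document}
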